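# A Short Convergence Proof for Grafting Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Grafting gradient descent (GGD), introduced by Feng and Zhou (2024), draws several candidate mini-batches and resamples among them in proportion to their losses. Its main convergence theorem gives a linear rate up to a doubly robust noise level, which is a weighted average of the levels of mini-batch SGD and SGD with importance sampling. We give a short, self-contained proof with the same constants and the whole range of stepsizes. A single sampling identity, obtained by conditioning on one draw and applied twice, replaces the expansions of double sums and the counting of subsets in the original analysis. The same proof covers candidates drawn without replacement. In that case it strengthens the published theorem and establishes the doubly robust property, which had been reported to fail.

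**Keywords:** stochastic optimization, importance resampling, minibatching, sampling without replacement

## 1. Introduction

Training a model by empirical risk minimization means solving

$$\min_{x\in\mathbb R^d}\left\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\right\},$$

where $f_i$ is the loss on the $i$-th example. Stochastic gradient descent (SGD; Robbins and Monro, 1951) uses the iteration

$$x^{k+1}=x^k-\gamma g(x^k),$$

where $g(x)$ is an unbiased estimate of $\nabla f(x)$. With a fixed stepsize, the attainable accuracy is governed by the second moment of $g$. Feng and Zhou (2024) construct $g$ by combining minibatching with importance resampling. Their central result, Theorem 4, treats strongly convex objectives and candidates drawn with replacement (GGD-WR). Their Theorem 12 is its counterpart without replacement (GGD-WoR). This paper proves both by one argument.

### 1.1 Optimization Approaches

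Two kinds of earlier analysis are relevant.

**General analyses of SGD.** The passage from a second-moment bound to a convergence rate is standard (Gower et al., 2019; Gorbunov et al., 2020). Khaled and Richtárik (2020, Lemma 1 and Proposition 3) obtain such bounds for mini-batches and for fixed sampling probabilities by comparing squared gradients with function values. We use both ideas. Their sampling bounds do not directly cover GGD, whose resampling probabilities are themselves random.

**The original analysis of GGD.** The only earlier proofs of the two theorems that we know are those of Feng and Zhou (2024, Appendices A.1 and A.9). For GGD-WR, they write the conditional second moment as a product of two sums, expand it, and bound the off-diagonal terms using independence. The diagonal terms need a second expansion, their Lemma 32. For GGD-WoR, independence is unavailable. They prove unbiasedness again and compute moments of the number of candidates containing each example, in their equations (32)–(35).

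### 1.2 Sampling Approaches

The probabilistic facts behind our proof are classical.

**Finite population sampling.** Our Lemma 8 is the covariance formula for sample means (Cochran, 1977, Chapter 2), written as a convex combination. Describing sampling with and without replacement by one coefficient is also common; see the effective sample size in Kim et al. (2024).

**Importance resampling.** Uniform sampling followed by weighted subsampling was studied in surveys by Raj (1964), and in computer graphics by Talbot et al. (2005) and Talbot (2005). Scalar variance decompositions like our Proposition 6 go back to these works. Katharopoulos and Fleuret (2018) use a related two-stage scheme to train neural networks.

### 1.3 Our Contributions

We keep the product form of the conditional second moment and the usual distance recursion, and simplify the work between them. The product and the squared mini-batch gradient are both inner products of two sample means. One identity therefore evaluates both expectations exactly, under either sampling scheme, before any inequality is applied.

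- We prove Theorem 4 of Feng and Zhou (2024) at full strength. The entire argument is Lemma 8 and Appendix A.1, together with the elementary inequality (2). It expands no double sum and computes no joint inclusion probability.
- The same argument, with no additional step, gives a stronger form of their Theorem 12.
- It follows that GGD-WoR is doubly robust, both in its convergence bound and in its actual variance.

Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 states the results, and Section 5 discusses their scope. The proofs are in Appendix A.

## 2. Background and Problem Setup

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Let $D_m$ be the family of $m$-element subsets of $[n]$, and put $N=|D_m|=\binom nm$.

**Definition 1 (smoothness)** *A differentiable function $h:\mathbb R^d\to\mathbb R$ is $\ell$-smooth, for $\ell>0$, if $\|\nabla h(x)-\nabla h(y)\|\le\ell\|x-y\|$ for all $x,y$.*

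**Definition 2 (strong convexity)** *A differentiable function $h$ is $\mu$-strongly convex, for $\mu>0$, if*

$$h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\frac\mu2\|y-x\|^2\quad\text{for all }x,y.$$

*It is convex if this holds with $\mu=0$.*

Integrating the gradient of an $\ell$-smooth function along a segment gives

$$h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\frac\ell2\|y-x\|^2.\tag{1}$$

If $h\ge c$ everywhere, the choice $y=x-\nabla h(x)/\ell$ yields the familiar bound

$$\|\nabla h(x)\|^2\le2\ell\,(h(x)-c).\tag{2}$$

Throughout, $f$ is $L$-smooth and has a minimizer $x^*$, and each $f_i$ is $L_i$-smooth with a lower bound $f_{i,min}$. For $S\in D_m$, write $f_S$, $L_S$ and $f_{S,min}$ for the averages of $f_i$, $L_i$ and $f_{i,min}$ over $i\in S$. Then $f_S$ is $L_S$-smooth and $f_S\ge f_{S,min}$. Finally, set

$$\bar L=\frac1n\sum_{i=1}^nL_i,\qquad L_{max}=\max_iL_i,\qquad R=f(x^*)-\frac1n\sum_{i=1}^nf_{i,min}\ge0.$$

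## 3. Grafting Gradient Descent Algorithm

At each step, every coordinate of the gradient estimate is taken from one of $b$ candidate mini-batches.

> **Algorithm 1: Grafting Gradient Descent** (Feng and Zhou, 2024)
>
> Given $x^0$, $m$, $b$ and $\gamma$, repeat for $k=0,\dots,T-1$:
>
> 1. Draw $S_1,\dots,S_b$ uniformly from $D_m$, with replacement in **option (a)** and without replacement in **option (b)**.
> 2. With $u_S=f_S(x^k)-f_{S,min}$, set $P_j=u_{S_j}/(u_{S_1}+\dots+u_{S_b})$.
> 3. For each coordinate $r$, draw $J_r\in[b]$ with probabilities $P_1,\dots,P_b$, and set
> $$g_r(x^k)=\frac{\partial_rf_{S_{J_r}}(x^k)}{bP_{J_r}}.$$
> 4. Set $x^{k+1}=x^k-\gamma g(x^k)$.

The original analysis assumes that every $P_j$ is positive. We also allow zeros. A candidate with $u_{S_j}=0$ is never selected, and if all candidates have $u_{S_j}=0$ we set $g(x^k)=0$. By (2), such candidates have zero gradient.

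## 4. Convergence Results for GGD

The sampling enters the results through two numbers in $[0,1]$:

$$\theta=\frac{n-m}{m(n-1)},\qquad
\lambda=\begin{cases}\dfrac1b&\text{in option (a)},\\[2mm]\dfrac{N-b}{b(N-1)}&\text{in option (b)},\end{cases}$$

with $\lambda=1$ whenever $b=1$. Define

$$B=\lambda\theta L_{max}+(1-\lambda)\bar L,\qquad A=B+\lambda(1-\theta)L.$$

**Theorem 3** *In the setting of Section 2, let $f$ be $\mu$-strongly convex. For either option of Algorithm 1, every stepsize $0<\gamma\le1/A$ and every $T\ge0$,*

$$\mathbb E\|x^T-x^*\|^2\le(1-\mu\gamma)^T\|x^0-x^*\|^2+\frac{2\gamma BR}{\mu}.\tag{3}$$

The individual losses need not be convex. In particular, the theorem applies under the original hypothesis that every $f_i$ is $\mu$-strongly convex.

### 4.1 Convergence Result for GGD-WR under Strongly-convex Assumption

The constants used by Feng and Zhou are

$$C=\frac{2L_{max}(n-m)+2n(m-1)L}{m(n-1)},\qquad \frac1D=\frac{L_{max}(n-m)}{m(n-1)}+(b-1)\bar L.$$

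Since $1-\theta=n(m-1)/(m(n-1))$, setting $\lambda=1/b$ gives

$$A=\frac{C+2\bar L(b-1)}{2b},\qquad B=\frac1{bD}.$$

Their main theorem is therefore Theorem 3 with option (a).

**Corollary 4 (Feng and Zhou, 2024, Theorem 4)** *In the setting of Section 2, let every $f_i$ be $\mu$-strongly convex. With option (a) and $0<\gamma<\min\{2/\mu,\ 2b/(C+2\bar L(b-1))\}$,*

$$\mathbb E\|x^T-x^*\|^2\le(1-\mu\gamma)^T\|x^0-x^*\|^2+\frac{2\gamma R}{\mu bD}.$$

Their bounds for mini-batch SGD and SGD with importance sampling have the form (3), with $B$ replaced by $\theta L_{max}$ and $\bar L$ respectively. The constant $B$ is a convex combination of these two numbers, so it never exceeds the larger one. This is the *doubly robust* property.

### 4.2 Convergence Result for GGD-WoR under Strongly-convex Assumption

For $m<n$, put $N'=\binom{n-1}{m-1}$. The published bound for option (b) involves

$$M_1=\frac{mb}{n}+\frac{mb(N'-1)(b-1)}{n(N-1)},\qquad
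M_2=\frac{mb(b-1)N'}{n(N-1)}+\frac{mb(m-1)(N-b)}{n(n-1)(N-1)},$$

and $M=n^2M_2\bar L+n(M_1-M_2)\tilde L$. Here $\tilde L=L_{max}$ if $M_1\ge M_2$, and $\tilde L=\min_iL_i$ otherwise. These quantities play no part in the proof of Theorem 3. To compare the two results, we check in Appendix A.2 that

$$\frac{M}{b^2m^2}=B+\lambda(1-\theta)\bar L.\tag{4}$$

**Corollary 5 (Feng and Zhou, 2024, Theorem 12)** *In the setting of Section 2, let every $f_i$ be $\mu$-strongly convex. With option (b) and $0<\gamma\le\min\{2/\mu,\ b^2m^2/M\}$,*

$$\mathbb E\|x^T-x^*\|^2\le(1-\mu\gamma)^T\|x^0-x^*\|^2+\frac{2\gamma RM}{\mu b^2m^2}.$$

By (4), our noise constant $B$ is strictly smaller than $M/(b^2m^2)$ whenever $m>1$ and $b<N$. Feng and Zhou (2024, Section 4.4) infer from their bound that double robustness is lost without replacement. Theorem 3 shows that it is retained, with a different weight $\lambda$.

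The same weights describe the actual variance $\operatorname{Var}(g)=\mathbb E\|g-\mathbb Eg\|^2$.

**Proposition 6** *Fix the current point $x$ and suppose that $U=N^{-1}\sum_{S\in D_m}u_S>0$. Let $g_{MB}=\nabla f_S(x)$ with $S$ uniform in $D_m$. Let $g_{IS}=(U/u_S)\nabla f_S(x)$ with $S$ drawn with probability $u_S/(NU)$. For either option,*

$$\operatorname{Var}(g(x))=\lambda\operatorname{Var}(g_{MB})+(1-\lambda)\operatorname{Var}(g_{IS}).$$

### 4.3 Convergence Result under Convex Assumption

The proof of Theorem 3 also handles $\mu=0$.

**Corollary 7** *In the setting of Section 2, let $f$ be convex. For either option, $0<\gamma<1/A$ and $T\ge1$, the average $\hat x=T^{-1}\sum_{k=0}^{T-1}x^k$ satisfies*

$$\mathbb E[f(\hat x)-f(x^*)]\le\frac1{1-\gamma A}\left(\frac{\|x^0-x^*\|^2}{2\gamma T}+\gamma BR\right).$$

Option (a) with $\gamma A<3/4$ gives Theorem 8 of Feng and Zhou (2024). By (4), option (b) with $L=\bar L$ and $\gamma A<1/2$ gives their Theorem 17.

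## 5. Conclusions and Discussions

GGD samples uniformly at two levels: examples within a mini-batch, and mini-batches within the list of candidates. Applying one identity at each level writes its second moment as a convex combination of those of SGD, gradient descent and importance sampling. These three terms account for $L_{max}$, $L$ and $\bar L$ in the stepsize condition. We have not treated the non-convex results or the SVRG and Adam variants.

Feng and Zhou also suggest redrawing candidates with $u_S=0$ in an implementation. This changes the uniform law on which both their proof and ours rely, and the bound can then fail. For example, take $n=10$, $m=1$, $f_1=\dots=f_9=x^2/2$ and $f_{10}=(x-1)^2/2$, with all lower bounds zero. From $x^0=0$ with $\gamma=1/2$ and option (a), redrawing forces $x^1=1/2$. The squared error is $0.16$, while the right side of (3) is $0.05$. The convention of Section 3 avoids this problem and agrees with the original algorithm whenever its positivity assumption holds.

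## Appendix A. Proofs of Theorems and Corollaries in Section 4

We begin with the sampling identity.

**Lemma 8** *Draw $s_1,\dots,s_t$ uniformly from a set of $K$ elements. Put $\rho=1/t$ for draws with replacement and $\rho=(K-t)/(t(K-1))$ for draws without replacement, with $\rho=1$ if $t=1$. Let $X,Y$ be functions from the set to a Euclidean space, and let $\bar X,\bar Y$ be their averages over the sample. Then*

$$\mathbb E\langle\bar X,\bar Y\rangle=\rho\,\mathbb E\langle X(s_1),Y(s_1)\rangle+(1-\rho)\,\langle\mathbb EX(s_1),\mathbb EY(s_1)\rangle.$$

**Proof** Both sides are linear in $Y$ and agree for constant $Y$, so we may assume that $Y$ sums to zero over the set. Given $s_1$, each later $Y(s_j)$ has mean $0$ with replacement, and mean $-Y(s_1)/(K-1)$ without replacement. In both cases $\mathbb E[\bar Y\mid s_1]=\rho Y(s_1)$. By symmetry of the draws,

$$\mathbb E\langle\bar X,\bar Y\rangle=\mathbb E\langle X(s_1),\bar Y\rangle=\rho\,\mathbb E\langle X(s_1),Y(s_1)\rangle.\qquad\blacksquare$$

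### A.1 Proof of Theorem 3

**Proof** Condition on $x^k=x$, and write $g=g(x)$ and $\Delta=f(x)-f(x^*)$. Applying (2) to $f_S$, we can write

$$\|\nabla f_S(x)\|^2=u_Sq_S\quad\text{with}\quad0\le q_S\le2L_S,$$

where $q_S=0$ if $u_S=0$. For $S$ uniform in $D_m$, we have $\mathbb Eu_S=\Delta+R$ and $\mathbb Eq_S\le2\bar L$.

Let $\bar u,\bar q$ be the averages of $u,q$ over the candidates, so that $P_j=u_{S_j}/(b\bar u)$. Given the candidates, step 3 shows coordinate by coordinate that $g$ has mean $b^{-1}\sum_j\nabla f_{S_j}(x)$ and mean squared norm

$$\sum_{j:\,u_{S_j}>0}\frac{\|\nabla f_{S_j}(x)\|^2}{b^2P_j}=\bar u\,\bar q.$$

Both statements also hold when $\bar u=0$. In particular, $\mathbb Eg=\nabla f(x)$.

Apply Lemma 8 first to the candidates, with $X=u$, $Y=q$ and $\rho=\lambda$. Then apply it to the elements of $S$, with $X(i)=Y(i)=\nabla f_i(x)$ and $\rho=\theta$. For $i$ uniform in $[n]$, this gives

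$$\begin{aligned}
\mathbb E\|g\|^2&=\lambda\,\mathbb E\|\nabla f_S(x)\|^2+(1-\lambda)\,\mathbb Eu_S\,\mathbb Eq_S\\
&=\lambda\theta\,\mathbb E\|\nabla f_i(x)\|^2+\lambda(1-\theta)\|\nabla f(x)\|^2+(1-\lambda)\,\mathbb Eu_S\,\mathbb Eq_S\\
&\le2\lambda\theta L_{max}(\Delta+R)+2\lambda(1-\theta)L\Delta+2(1-\lambda)\bar L(\Delta+R)\\
&=2A\Delta+2BR,
\end{aligned}\tag{5}$$

where the inequality uses (2) for each $f_i$ and for $f$.

Strong convexity gives $\langle\nabla f(x),x-x^*\rangle\ge\Delta+\frac\mu2\|x-x^*\|^2$. Hence

$$\mathbb E\|x-\gamma g-x^*\|^2\le(1-\mu\gamma)\|x-x^*\|^2-2\gamma(1-\gamma A)\Delta+2\gamma^2BR.\tag{6}$$

The term in $\Delta$ can be dropped because $\gamma A\le1$. Each of $L_{max}$, $L$ and $\bar L$ is a smoothness constant of $f$, and so is at least $\mu$ by (1) and Definition 2. Their convex combination $A$ is thus at least $\mu$, and $1-\mu\gamma\ge0$. With $\nu=2\gamma BR/\mu\ge0$, taking total expectations in (6) gives

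$$\mathbb E\|x^{k+1}-x^*\|^2-\nu\le(1-\mu\gamma)\left(\mathbb E\|x^k-x^*\|^2-\nu\right).$$

Iterating proves (3), and with it Corollary 4. $\blacksquare$

### A.2 Proof of Corollary 5

**Proof** Only a translation of constants is needed. Using $N'=mN/n$ and $1-\lambda=N(b-1)/(b(N-1))$, we find

$$\frac{M_1}{b^2m^2}=\frac{1-\lambda}{n^2}+\frac{\lambda}{nm},\qquad
\frac{M_2}{b^2m^2}=\frac{1-\lambda}{n^2}+\frac{\lambda(m-1)}{nm(n-1)}.$$

Therefore

$$\frac{n(M_1-M_2)}{b^2m^2}=\lambda\theta\ge0,\qquad\frac{n^2M_2}{b^2m^2}=1-\lambda\theta.$$

So $\tilde L=L_{max}$ always, and (4) follows. Since $f$ is $\bar L$-smooth, we may apply Theorem 3 with $L=\bar L$. For this choice, (4) says that $M/(b^2m^2)=A\ge B$. $\blacksquare$

### A.3 Proof of Proposition 6

**Proof** All three estimators have mean $\nabla f(x)$, and

$$\mathbb E\|g_{IS}\|^2=\sum_{S:\,u_S>0}\frac{u_S}{NU}\cdot\frac{U^2}{u_S^2}\,u_Sq_S=U\cdot\frac1N\sum_{S\in D_m}q_S.$$

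Now subtract $\|\nabla f(x)\|^2$ from both sides of the first equality in (5). $\blacksquare$

### A.4 Proof of Corollary 7

**Proof** For convex $f$, inequality (6) holds with $\mu=0$. Taking total expectations and summing over $k<T$ gives

$$2\gamma(1-\gamma A)\sum_{k=0}^{T-1}\mathbb E[f(x^k)-f(x^*)]\le\|x^0-x^*\|^2+2T\gamma^2BR.$$

Divide by $2\gamma(1-\gamma A)T$ and apply Jensen's inequality. $\blacksquare$
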